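# Planning Ahead With Incomplete Training Data: How Much Can Aliasing Lose?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Active Feature Acquisition (AFA), features that are missing from the training data leave one-step acquisition values intact but distort multi-step values. We ask whether planning with the distorted values is still better than not planning at all. We study *aliasing*, which pools action values over missingness masks, on problems with diminishing returns. On such problems a myopic policy always obtains a $1-1/e$ fraction of the optimal gain. Let $b$ be the budget and $p$ the missingness rate. For submodular gains, we prove that aliasing always obtains a $1/(e+1)\approx0.269$ fraction, and that this constant is exact. The worst-case ratio tends to $1$ as $pb\to0$ and to $1/(e+1)$ as $pb\to\infty$. For adaptive submodular gains no constant survives: the ratio can be $O(\log(pb)/(pb))$ on a problem that the myopic policy solves optimally. Both failures occur even though missingness barely changes the optimal training value. Averaging over the mask at every Bellman step prevents them.

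## 1 Introduction

A diagnosis can often be reached through several different panels of tests. This redundancy looks like protection against incomplete records, since a record that lacks one panel will probably contain another. However, a policy must eventually commit to a panel. A single test gets little credit if the rest of its panel is rarely on record.

Rezvan et al. (2026) formalized AFA with incomplete training data. They showed that, when features are missing completely at random (MCAR), restricting acquisitions to the recorded features preserves one-step values and can lower multi-step values. In their parity example, pooling the restricted values, which they call aliasing, reduces a planner to the myopic policy. This leaves open whether aliasing merely cancels the benefit of planning or can make planning harmful.

We answer this question for problems with diminishing returns, where myopic acquisition has a guarantee to compare against. Our contributions are as follows.

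- For submodular gains, aliasing obtains a $1/(e+1)$ fraction of the optimum at every missingness rate and planning horizon (Theorem 1).
- This constant is tight for every positive missingness rate, and the transition from near-optimal to worst-case behavior is governed by $pb$ (Theorem 2).
- For adaptive submodular gains, aliasing can lose almost everything (Theorem 3).
- A stepwise form of aliasing, identical to the pooled form at budget two, avoids both failures (Proposition 1).

**Table 1.** Worst-case fraction of the optimal gain as $b\to\infty$, for any fixed $p\in(0,1)$. The first row is classical.

| Policy | Submodular | Adaptive submodular |
|---|---|---|
| Myopic | $1-1/e$ | $1-1/e$ |
| Aliasing | $1/(e+1)$ | $0$ |
| Stepwise aliasing | $1$ | at least $1-1/e$ |

## 2 Related Work

Three lines of work are closest to our question.

**AFA with Restricted Training.** Janisch et al. (2020) train acquisition policies with unavailable features blocked, and von Kleist et al. (2023) correct the bias that blocking causes in policy evaluation. Rezvan et al. (2026) show that aliasing can choose a suboptimal action even with unlimited data. They also suggest that interchangeable acquisition routes can limit the damage. We know of no earlier approximation ratio for aliasing. Our hard instances are built from interchangeable routes.

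**Myopic Acquisition.** The $1-1/e$ guarantee is due to Nemhauser et al. (1978) for submodular gains and to Golovin and Krause (2011) for adaptive submodular gains. Recent work further quantifies the limits of myopic selection (Mussmann, 2026; Hassoon and Dredze, 2026). We study the reverse comparison, in which the myopic policy wins.

**Planning with Averaged Values.** Averaging the values of separately solved scenarios underlies QMDP (Littman et al., 1995) and hindsight optimization (Chong et al., 2000). A known weakness is *strategy fusion*: different scenarios rely on incompatible plans (Frank and Basin, 1998). Those methods overestimate optimal values. Aliasing underestimates them, and every plan it considers is feasible at evaluation. We show that strategy fusion occurs nonetheless, and we determine its exact cost under submodularity.

Our proofs borrow the randomized geometric sequence of online bidding (Chrobak et al., 2008) and independent partitions of the kind used in set cover hardness (Feige, 1998). Stepwise aliasing is the stochastic action set recursion of Boutilier et al. (2018). Its adaptive analysis follows that of stochastic greedy selection (Mirzasoleiman et al., 2015; Tang, 2021).

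## 3 Problem Formulation

We first recall restricted training, and then define the policies and problem classes that we compare. All values are exact, so none of the losses below is an estimation error.

### 3.1 AFA with Incomplete Training Data

There are $d$ features of unit cost, a budget $b\le d$, and a fixed predictor $f$ with loss $\ell$. A state $s=(x_S,S)$ lists the acquired features and their values, and $s_0$ is the empty state. The stopping value is $V_0(s)=-\mathbb E[\ell(f(s),y)\mid s]$.

The *gain* $\Gamma(\pi)$ of a policy is its expected final stopping value minus $V_0(s_0)$. We write $\Gamma^*$ for the largest gain under the budget. Gains are measured at evaluation, where every feature can be acquired.

During training, each feature is missing with probability $p\in(0,1)$, independently of everything else. Let $R$ be the set of available features, and let $s'$ be the state obtained from $s$ by acquiring $a$. For $|S|+k\le b$, the restricted Bellman recursion starts from $V_0^{\rm train}(s,R)=V_0(s)$ and reads

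$$
\begin{aligned}
Q_k^{\rm train}(s,R,a)&=\mathbb E_{x_a\mid s}\big[V_{k-1}^{\rm train}(s',R)\big],\\
V_k^{\rm train}(s,R)&=\max\Big\{V_0(s),\ \max_{a\in R\setminus S}Q_k^{\rm train}(s,R,a)\Big\}.
\end{aligned}
$$

The optimal training gain is $\Gamma^{\rm train}=\mathbb E_R[V_b^{\rm train}(s_0,R)]-V_0(s_0)$.

### 3.2 The Aliased Policy

**Definition 1 (Aliasing).** The aliased action value is

$$
Q_k^{\rm alias}(s,a)=\mathbb E_R\big[Q_k^{\rm train}(s,R,a)\ \big|\ S\cup\{a\}\subseteq R\big].
$$

With $r$ acquisitions left, the horizon-$k$ policy $\pi_k^{\rm alias}$ acquires a feature $a\notin S$ that maximizes $Q^{\rm alias}_{\min(k,r)}(s,a)$. The myopic policy is $\pi_1^{\rm alias}$, and the full-horizon policy is $\pi^{\rm alias}=\pi_b^{\rm alias}$.

This makes precise the pooling described by Rezvan et al. (2026). In their shortcut problem, it reproduces both the accuracy $1-p/2$ at budget two and the block availability $(1-p)^{b-1}$ at larger budgets. Section 4.4 treats a second way to omit the mask.

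### 3.3 Diminishing Returns

Let $\Delta(a\mid s)=\mathbb E_{x_a\mid s}[V_0(s')]-V_0(s)$ be the one-step gain.

**Definition 2 (Diminishing returns).** A problem is *adaptive submodular* if $0\le\Delta(a\mid\tilde s)\le\Delta(a\mid s)$ whenever $\tilde s$ is a possible extension of $s$ that does not contain $a$. It is *submodular* if, in addition, $V_0(x_S,S)=V_0(s_0)+F(S)$ for a set function $F$.

In the second case $F$ is monotone and submodular, with $F(\emptyset)=0$. An example is Bayesian linear regression with a Gaussian prior and independent Gaussian measurement noise, under log loss for the parameter. Acquisitions never hurt in either class, so we let aliased policies spend the whole budget.

Our examples are *coverage problems*. Take a finite weighted set of cases, and let each feature cover a subset of them. The label has one independent fair bit per case, and a feature reveals the bits it covers. With the Bayes predictor and twice the weighted Hamming loss, $F(S)$ is the covered weight.

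## 4 Theoretical Analysis

We give a guarantee, show that it is tight, and then turn to adaptive problems and to a remedy. The proofs are in Appendix A.

### 4.1 What Aliasing Always Obtains

A lookahead policy is usually analyzed by showing that its predicted final value never decreases. This argument fails for aliasing. Each mask may have an excellent plan while no single feature belongs to many of these plans. A constant guarantee holds nevertheless.

**Theorem 1 (Guarantee for submodular problems).** For every submodular problem, every $p$, every horizon $k$, and every tie-breaking rule,

$$
\Gamma(\pi_k^{\rm alias})\ge\frac{\Gamma^*}{e+1}.
$$

The full-horizon policy also satisfies $\Gamma(\pi^{\rm alias})\ge(1-p)^{b-1}\Gamma^*$.

The proof charges the decline of the prediction to gains that the policy actually collects. If the prediction has fallen since an earlier time, then the plans made at that time contain a feature that is useful now.

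### 4.2 Interchangeable Routes Attain the Worst Case

**Example 1 (The Nested Routes Problem).** Fix integers $L<b$ and $N$, and a number $\gamma\in(0,1)$. The cases form layers $L,\dots,b$. Layer $L$ has weight $50$, and layer $i>L$ has weight $1/i$. There are two kinds of features.

- For each length $h\in\{L,\dots,b\}$ there are $N$ *routes*. A route consists of $h$ features, its *pieces*, which partition layers $L,\dots,h$.
- For each $i>L$ there is a *distractor* $z_i$, which covers a $\gamma$ fraction of layer $i$.

Within each layer, the partitions are uniform, and the partitions and the distractor are mutually independent. Formally, a case consists of its layer, a Bernoulli$(\gamma)$ coordinate, and one uniform piece index per route, with product weights.

Any route of length $b$ covers everything, and for large $N$ almost every mask contains one. Yet the route of a *given* piece is rarely complete.

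Suppose that $r$ acquisitions remain and that only $z_b,\dots,z_{r+1}$ have been acquired. The planner expects to cover the layers below $r$ later. It therefore credits $z_r$ with $\gamma/r$, and a piece of a route of length $h\ge r$ with about $(1-\gamma)\ln(h/r)/h$. The second credit peaks at $h=er$, so the distractor wins when $\gamma>1/(e+1)$. The same happens at the next step, and the policy keeps postponing its route.

**Theorem 2 (Tightness).** Let $\lambda=pb\ge600^2$. For suitable $L$, $N$ and $\gamma$, Example 1 satisfies

$$
\frac{\Gamma(\pi^{\rm alias})}{\Gamma^*}\le\frac1{e+1}+\frac{103}{\ln\lambda}
$$

under every tie-breaking rule. On the same problems, both $\Gamma^{\rm train}$ and the myopic gain are $(1-o(1))\Gamma^*$ as $\lambda\to\infty$.

By Theorems 1 and 2, the worst-case ratio of full-horizon aliasing tends to $1$ as $pb\to0$ and to $1/(e+1)$ as $pb\to\infty$. Its infimum over budgets is exactly $1/(e+1)$ for every $p\in(0,1)$, whereas complete data give the ratio $1$.

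The same failure occurs with binary features, a binary label, and zero-one loss. Normalize the total weight to one, draw a fair label $y$ and an independent case, and let feature $a$ be positive exactly when $y=1$ and $a$ covers the case. The Bayes predictor has accuracy $(1+F(S))/2$. Choices matter only while all observations are negative. At such a state, the error after acquiring a further set $T$ is $(1-F(S\cup T))/(2-F(S))$. The policy thus ranks features as in the coverage problem, and the ratio is unchanged.

### 4.3 Adaptive Problems Have No Constant Guarantee

The myopic guarantee extends unchanged to adaptive submodular problems. Theorem 1 does not, because postponing a route can also postpone the information that it provides.

**Example 2 (The Hidden Prizes Problem).** A *core* of weight $L$ has $N$ independent uniform partitions, each forming a route of $L$ pieces of weight one. The core also contains a *decoy* set of weight $1/2$, independent of the partitions. Outside the core there are $b$ *prizes* of weight $1/2$ and $b$ distractor cases of weight $\eta$.

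Each distractor case has its own feature. There are also $J$ features called *boxes*. A uniformly random placement, independent of the label, assigns each prize to $c$ boxes, with at most one prize per box. A box covers its prize if it has one, and the decoy set otherwise. Every piece and every box also reveals the placement. Distractors do not.

**Theorem 3 (Failure on adaptive submodular problems).** Let $\lambda=pb\ge4$. For suitable parameters, Example 2 is adaptive submodular, the myopic policy is optimal, $\Gamma^{\rm train}$ is arbitrarily close to $\Gamma^*$, and

$$
\frac{\Gamma(\pi^{\rm alias})}{\Gamma^*}\le\frac{2(\ln\lambda+3)}{\lambda}.
$$

Conversely, $\Gamma(\pi^{\rm alias})\ge\Gamma^*/b$ on every adaptive submodular problem.

For fixed $p$, the worst-case ratio is therefore $1/b$ up to a logarithmic factor.

### 4.4 Averaging at Every Step

Definition 1 solves the whole restricted problem before averaging over the mask. One can instead average inside every backup.

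**Definition 3 (Stepwise aliasing).** Let $\bar V_0=V_0$ and

$$
\bar Q_k(s,a)=\mathbb E_{x_a\mid s}[\bar V_{k-1}(s')],\qquad
\bar V_k(s)=\mathbb E_R\max\Big\{\bar V_{k-1}(s),\ \max_{a\in R\setminus S}\bar Q_k(s,a)\Big\}.
$$

For $k=b,\dots,1$, the policy $\pi^{\rm step}$ takes the best option among passing, valued at $\bar V_{k-1}(s)$, and acquiring some $a\notin S$, valued at $\bar Q_k(s,a)$.

For $k\le2$ we have $\bar Q_k=Q_k^{\rm alias}$, so two-step action values cannot distinguish the definitions. At large budgets the policies behave very differently.

**Proposition 1 (Guarantees for stepwise aliasing).** On submodular and adaptive submodular problems, respectively,

$$
\Gamma(\pi^{\rm step})\ge\Big(1-\frac{p}{(1-p)^2b}\Big)\Gamma^*
\qquad\text{and}\qquad
\Gamma(\pi^{\rm step})\ge\big(1-e^{-(1-p^b)}\big)\Gamma^*.
$$

## 5 Conclusion

We asked whether planning with aliased values is safer than not planning, and we found that: (i) for submodular gains, its exact worst-case ratio is $1/(e+1)$ at every positive missingness rate; (ii) for adaptive submodular gains, the ratio tends to zero; (iii) averaging over masks at every step avoids both losses at large budgets. In particular, a small gap between the optimal training and evaluation values does not certify the learned policy.

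These are worst-case statements about exact tabular values, and the bound in Theorem 2 converges slowly. Whether neural acquisition methods behave more like the pooled or the stepwise recursion remains an empirical question.

## References

- C. Boutilier, A. Cohen, A. Hassidim, Y. Mansour, O. Meshi, M. Mladenov, and D. Schuurmans. Planning and learning with stochastic action sets. *IJCAI*, 2018.
- E. Chong, R. Givan, and H. Chang. A framework for simulation-based network control via hindsight optimization. *CDC*, 2000.
- M. Chrobak, C. Kenyon, J. Noga, and N. Young. Incremental medians via online bidding. *Algorithmica*, 2008.
- U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.
- I. Frank and D. Basin. Search in games with incomplete information: A case study using Bridge card play. *Artificial Intelligence*, 1998.
- D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 2011.
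- A. Hassoon and M. Dredze. Capability-gated planning: Cost-to-goal discovery and the limits of myopic experiment selection. arXiv:2608.05085, 2026.
- J. Janisch, T. Pevný, and V. Lisý. Classification with costly features as a sequential decision-making problem. *Machine Learning*, 2020.
- M. Littman, A. Cassandra, and L. Kaelbling. Learning policies for partially observable environments: Scaling up. *ICML*, 1995.
- B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause. Lazier than lazy greedy. *AAAI*, 2015.
- S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.
- G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.
- R. Rezvan, V. Schütz, H. Wu, L. Aronsson, and M. Haghir Chehreghani. Active feature acquisition with incomplete training data. arXiv:2609.32325, 2026.
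- S. Tang. Beyond pointwise submodularity: Non-monotone adaptive submodular maximization in linear time. *Theoretical Computer Science*, 2021.
- H. von Kleist, A. Zamanian, I. Shpitser, and N. Ahmidi. Evaluation of active feature acquisition methods for static feature settings. arXiv:2312.03619, 2023.

## A Proofs

We write $q=1-p$, $S+a=S\cup\{a\}$, and $F(T\mid S)=F(S\cup T)-F(S)$. For a submodular problem, let

$$
G_j(S)=\mathbb E_R\max_{T\subseteq R,\ |T|\le j}F(S\cup T).
$$

The maximum does not depend on $R\cap S$. Since features are missing independently,

$$
Q_k^{\rm alias}(s,a)=V_0(s_0)+G_{k-1}(S+a).
$$

We also use a standard sampling bound. If a random subset $T'\subseteq T$ contains each element with probability $\theta$, then

$$
\mathbb E\,F(T'\mid S)\ge\theta F(T\mid S).\tag{1}
$$

To see this, order $T$ and bound the contribution of each retained element from below by its marginal gain given $S$ and all its predecessors in $T$.

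### A.1 Proof of Theorem 1

We compare predictions made at different times, sum the comparisons along a random geometric sequence, and finally treat small $pb$.

#### A.1.1 Compare Predictions at Different Times

Let $S_r$ be the acquired set when $r$ acquisitions remain, so $S_b=\emptyset$ and $S_0$ is the final set. For $0\le r<b$, define

$$
j_r=\min(k-1,r),\qquad g_r=G_{j_r}(S_r),\qquad \Delta_r=F(S_r)-F(S_{r+1}).
$$

For $r\ge b$, set $g_r=\Gamma^*$ and $\Delta_r=0$. The gain of the policy is $g_0=\sum_r\Delta_r$. We claim that

$$
g_h-g_r\le h\,\Delta_r\qquad\text{for all }h>r\ge0.\tag{2}
$$

This is trivial for $r\ge b$. Otherwise, write $S=S_{r+1}$, $G=G_{j_r}$, and $\delta=g_r-G(S)\ge0$. By submodularity, the acquired feature adds at most $\Delta_r$ to any superset of $S$. Hence $\delta\le\Delta_r$.

Let $T=T(R)$ attain the maximum in $G(S)$. The policy maximizes $G(S+a)$, so every feature $a$ satisfies

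$$
\mathbb E\,F(\{a\}\mid S\cup T)\le G(S+a)-G(S)\le\delta.
$$

For every fixed set $O$ with $|O|\le h$, monotonicity and submodularity then give

$$
F(S\cup O)\le\mathbb E\,F(S\cup T\cup O)\le G(S)+h\delta\le g_r+h\Delta_r.
$$

If $h\ge b$, taking $O$ to be an optimal set proves (2). If $h<b$, then $g_h$ is an average of values $F(S_h\cup O)$ with $|O|\le h$. Since $S_h\subseteq S$, (2) follows again.

#### A.1.2 Sum Along a Geometric Sequence

Let $U$ be uniform on $[0,1)$, and put $r_i=\lfloor e^{i+U}\rfloor$ for $i\ge-1$. This sequence is strictly increasing and starts at $r_{-1}=0$. Telescoping (2) gives

$$
\Gamma^*-g_0\le\sum_{i\ge-1}r_{i+1}\Delta_{r_i}
\le e\Delta_0+e\sum_{i\ge0}e^{i+U}\Delta_{\lfloor e^{i+U}\rfloor}.
$$

The expectation of the last sum is

$$
\int_0^\infty e^t\Delta_{\lfloor e^t\rfloor}\,dt=\int_1^\infty\Delta_{\lfloor v\rfloor}\,dv=\sum_{r\ge1}\Delta_r.
$$

Thus $\Gamma^*-g_0\le e\,g_0$, which is the first assertion.

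#### A.1.3 Bound the Loss for Small $pb$

Let $k=b$ and $g_r^*=\max_{|T|\le r}F(S_r\cup T)$. Choose $a\notin S_{r+1}$ and $T$ with $|T|\le r$ such that $F((S_{r+1}+a)\cup T)=g_{r+1}^*$. Applying (1) to $T\cap R$ and using $F\ge0$,

$$
g_r^*\ge g_r\ge G_r(S_{r+1}+a)\ge q\,g_{r+1}^*.
$$

For $r=0$ the set $T$ is empty, and no factor $q$ is lost. Hence $g_0\ge q^{b-1}g_b^*=q^{b-1}\Gamma^*$. ∎

### A.2 Proof of Theorem 2

We fix the parameters, show that only two kinds of continuation are competitive, and then follow the policy.

#### A.2.1 Fix the Parameters

Set

$$
L=\big\lceil\sqrt{b/p}\,\big\rceil,\qquad
\gamma=\frac1{e+1}+\frac3{\sqrt\lambda},\qquad
W_h=50+\sum_{i=L+1}^h\frac1i.
$$

Then $600\le L<b$, $pL\ge\sqrt\lambda$, and $\gamma<1/3$. A complete route of length $h$ covers weight $W_h$. Since $L+1\le3b/\sqrt\lambda$,

$$
\Gamma^*=W_b\ge50+\ln\frac{b+1}{L+1}\ge\tfrac12\ln\lambda.
$$

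For each length, the probability that no route of that length is fully available is at most $\zeta=(1-q^b)^N$. Choose $N$ so that $\zeta W_b<1/(b\sqrt\lambda)$.

#### A.2.2 Bound the Value of Every Continuation

**Lemma 1.** Let $L<r\le b$ and $S=\{z_{r+1},\dots,z_b\}$. Let $T$ be a set of at most $r$ features outside $S$. Suppose that $T$ is neither a complete route of length $r$, nor a complete route of length $r-1$ together with $z_r$. Then

$$
F(T\mid S)\le W_{r-1}+\frac1r\Big(\frac1{e+1}+\frac1r\Big).
$$

*Proof.* Call a route *long* if its length is at least $3r/4$, and *short* otherwise.

**Case 1: $T$ contains a complete long route.** Its length $j$ is at most $r-1$. We bound the marginal gain of each remaining feature given this route and $S$.

Suppose that $j=r-1$. There is at most one further feature, and it is not $z_r$. It contributes only if it is a piece of a route of length $h\ge r$, in which case it adds

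$$
\frac1h\Big(\frac1r+(1-\gamma)(W_h-W_r)\Big)
\le\frac1{r^2}+(1-\gamma)\frac{\ln(h/r)}h
\le\frac1{r^2}+\frac{1-\gamma}{er}.
$$

The bound follows because $(1-\gamma)/e\le1/(e+1)$.

Suppose that $j\le r-2$. A piece of a route of length $h>j$ adds at most $\ln(h/j)/h\le1/(ej)$, and other pieces add nothing. A distractor adds at most $\gamma/j\le1/(ej)$. Since $ej>2r$,

$$
F(T\mid S)\le W_j+\frac{r-j}{2r}\le W_j+\frac{r-1-j}{r}\le W_{r-1}.
$$

**Case 2: $T$ contains no complete long route.** Let $T$ contain $t$ pieces and a set $Z$ of distractors, so $t+|Z|\le r$. Let $\theta_\rho$ be the fraction of the pieces of route $\rho$ that lie in $T$.

Select each route independently with probability $\theta_\rho$. Let $M$ be the largest selected length, with $M=0$ if no route is selected. The total selected length has mean $t$, so $\mathbb EM\le t$.

By independence of the partitions, the pieces in $T$ leave uncovered a fraction

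$$
\prod_{\rho:\ |\rho|\ge i}(1-\theta_\rho)=\Pr(M<i)
$$

of layer $i$, both inside and outside its distractor. Therefore $F(T\mid S)$ is the expected weight that $Z$ and all layers up to $M$ add to $S$.

Define

$$
D(0)=W_r-1,\qquad
D(h)=\sum_{i=h+1}^r\Big(\frac1i-\frac1r\Big)\ \ (L\le h\le r),\qquad
D(h)=0\ \ (h>r).
$$

The layers up to $M$ add at most $W_r-D(M)-(r-M)/r$, with equality for $M\le r$. The distractors in $Z$ all have index at most $r$, and they add a further

$$
\gamma\sum_{z_i\in Z,\ i>M}\frac1i\le\gamma D(M)+\frac{\gamma|Z|}r.
$$

Taking expectations and using $\gamma<1/3$ and $r-\gamma|Z|\ge t$, we obtain

$$
W_r-F(T\mid S)\ge\frac23\,\mathbb ED(M)+\frac{t-\mathbb EM}{r}.\tag{3}
$$

Both terms on the right are nonnegative. It suffices to show that their sum is at least $0.9/r$, since then $F(T\mid S)\le W_{r-1}+0.1/r$. Let $u$ be the probability that no long route is selected.

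*(a) Suppose that $u\ge1/10$.* We have $D(0)\ge49$. For $L\le h<3r/4$,

$$
D(h)\ge\frac{(r-h)(r-h-1)}{2r^2}\ge\frac1{40}.
$$

The first term in (3) is therefore at least $1/600\ge1/r$.

*(b) Suppose that $u<1/10$ and $T$ contains a piece of a short route.* The selected short routes have expected total length at least one. They do not contribute to $M$ when a long route is selected, and that event is independent of them. Hence $t-\mathbb EM\ge1-u>0.9$.

*(c) Suppose that $T$ contains no piece of a short route.* Then $\Pr(M=0)=u$ and $\sum_\rho\theta_\rho\le4/3$, so at most one route has $\theta_\rho>2/3$. That route is incomplete and has at most $r$ pieces in $T$, so it satisfies $1-\theta_\rho\ge1/(r+1)$. Every other route satisfies $1-\theta_\rho\ge e^{-2\theta_\rho}$. Consequently,

$$
u\ge\frac{e^{-8/3}}{r+1}\ge\frac1{30r}.
$$

The first term in (3) is at least $\frac23\cdot\frac{49}{30r}>\frac1r$. ∎

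#### A.2.3 Follow the Aliased Policy

We show by downward induction on $r=b,\dots,L+1$ that the policy acquires $z_r$ when $r$ acquisitions remain. Let $S=\{z_{r+1},\dots,z_b\}$ be the current set.

After $z_r$, some route of length $r-1$ is fully available with probability at least $1-\zeta$. By the choice of $N$,

$$
G_{r-1}(S+z_r)-F(S)\ge(1-\zeta)\Big(W_{r-1}+\frac\gamma r\Big)
>W_{r-1}+\frac1r\Big(\frac1{e+1}+\frac2{\sqrt\lambda}\Big).
$$

Now consider an unacquired feature $a\ne z_r$. Together with its continuation, it can form one of the two sets excluded in Lemma 1 only if it belongs to a route of length $r$ or $r-1$ whose other pieces are all available. This has probability at most $q^{r-2}$. Both excluded sets add at most $W_{r-1}+1/r$, so

$$
G_{r-1}(S+a)-F(S)\le W_{r-1}+\frac1r\Big(\frac1{e+1}+\frac1r+q^{r-2}\Big).
$$

Here $1/r\le1/\sqrt\lambda$ and $q^{r-2}\le e^{-p(L-1)}\le e^{1-\sqrt\lambda}\le1/\sqrt\lambda$. Thus $z_r$ is the unique maximizer.

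The distractors yield $\gamma(W_b-50)$. Every feature covers weight at most $50/L$, because $W_h\le50h/L$. The last $L$ acquisitions therefore add at most $50$, and

$$
\frac{\Gamma(\pi^{\rm alias})}{\Gamma^*}\le\gamma+\frac{50}{W_b}\le\frac1{e+1}+\frac{103}{\ln\lambda}.
$$

#### A.2.4 Compare with the Training Optimum and the Myopic Policy

The routes of length $b$ give $\Gamma^{\rm train}\ge(1-\zeta)\Gamma^*$.

For any $h\in\{L,\dots,b\}$, a myopic step from $S$ gains at least $(W_h-F(S))/h$, by comparison with a route of length $h$. The myopic gain is thus at least $(1-e^{-b/h})W_h$. For $h=\lceil b/\ln\lambda\rceil\ge L$, we have $b/h\to\infty$ and $W_b-W_h\le\ln\ln\lambda=o(W_b)$. ∎

### A.3 Proof of Theorem 3

We verify the properties of Example 2, follow the aliased policy, and then prove the general lower bound.

#### A.3.1 Verify the Example

Set $\eta=1/\lambda\le1/4$ and $L=1+\lceil(\ln\lambda)/p\rceil$. Then $2\le L\le(2+\ln\lambda)/p\le b$ and $q^{L-1}\le\eta$.

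Let $\zeta$ be the probability that no route is fully available or that some prize has no available box. Then $\zeta\le(1-q^L)^N+bp^c$. Choose $N$ and $c$ so that $\zeta$ is as small as desired, and in particular so that $\zeta b<\eta/2$. Then choose $J\ge bc/\eta$.

At a state containing only distractors, the one-step gains of a piece, a box and a distractor are $1$, $1/2$ and $\eta$. These are their largest gains at any state. At every other state the placement is known, and the problem is a fixed coverage problem. Hence the problem is adaptive submodular.

A set of $v$ features that includes $j$ pieces covers weight at most

$$
\min(j,L)+\frac{v-j}2\le\frac{L+v}2.\tag{4}
$$

The myopic policy acquires a piece, completes its route, and then collects distinct prizes. It attains (4) with $v=b$, so it is optimal and $\Gamma^*=(L+b)/2$. The same plan along an available route gives $\Gamma^{\rm train}\ge(1-\zeta)\Gamma^*$.

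#### A.3.2 Follow the Aliased Policy

Consider a state that contains only distractors and has $r+1$ acquisitions left, where $r\ge L$. Measure action values relative to the current stopping value, and put $B=(L+r)/2\le b$.

**Acquiring a distractor.** With probability $1-\zeta$, the continuation can complete a route, learn the placement, and collect $r-L$ prizes. The aliased value is at least $\eta+(1-\zeta)B>B+\eta/2$.

**Acquiring a piece $a$.** Suppose that another piece of its route is missing. Consider any set of at most $r+1$ available features that includes $a$ and has $j$ pieces in total. We claim that these pieces cover weight at most $(L+j-1)/2$.

For $j\ne L$ this follows from the bound $\min(j,L)$. For $j=L$, let $i\in\{1,\dots,L-1\}$ of the pieces belong to the route of $a$. By independence, the covered weight is at most

$$
i+(L-i)\Big(1-\frac iL\Big)=L-\frac{i(L-i)}L\le L-\frac12,
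$$

which proves the claim.

The other features add at most $(r+1-j)/2$, so the total is at most $B$. If the route of $a$ is fully available, (4) gives the bound $B+1/2$. The aliased value is therefore at most $B+q^{L-1}/2\le B+\eta/2$.

**Acquiring a box.** Suppose that the box covers the decoy set. Let the continuation contain $j$ pieces that cover weight $w\le\min(j,L)$. By independence of the decoy set, the total is at most

$$
w+\frac{L-w}{2L}+\frac{r-j}2\le w+\frac{L-w}2+\frac{r-w}2=B.
$$

The box holds a prize with probability $bc/J\le\eta$. By (4), its aliased value is at most $B+\eta/2$.

Distractors are thus strictly preferred during the first $b-L$ steps. The last $L$ steps gain at most one each, so

$$
\Gamma(\pi^{\rm alias})\le\eta b+L\le\frac{\ln\lambda+3}{p}.
$$

Dividing by $\Gamma^*\ge b/2$ gives the stated ratio.

#### A.3.3 Prove the General Lower Bound

We use the following bound of Golovin and Krause (2011). Let $s$ be the random state reached by any possibly randomized policy, let $g$ be that policy's gain, and let $\Sigma_b(s)$ be the sum of the $b$ largest one-step gains at $s$. Then

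$$
\Gamma^*\le g+\mathbb E\,\Sigma_b(s).\tag{5}
$$

Indeed, run this policy and an optimal policy on the same instance, each ignoring the other's observations, and merge the results. Running the optimal policy first shows that the merged gain is at least $\Gamma^*$. Running it second adds at most $b$ new features to $s$, each with conditional gain at most $\Delta(a\mid s)$.

Let $g$ be the gain of $\pi^{\rm alias}$ after $b-1$ steps. Its last step is myopic and $g\ge0$, so (5) gives

$$
\Gamma^*\le g+b\big(\Gamma(\pi^{\rm alias})-g\big)\le b\,\Gamma(\pi^{\rm alias}).
$$

This completes the proof. ∎

### A.4 Proof of Proposition 1

A maximum over all options is at least the expected maximum over the available ones. By induction on $k$, the policy $\pi^{\rm step}$ therefore attains expected stopping value at least $\bar V_k(s)$ from state $s$ with $k$ steps left.

Moreover, $\bar V_b(s_0)$ is the optimal value of an auxiliary process with $b$ steps, in which passing is allowed and the mask is redrawn at every step. It suffices to exhibit good policies for this process.

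**Submodular problems.** Fix an optimal set $O$ of size $b$. At each step, acquire a uniformly random available element of $O$ that has not yet been acquired, and pass if there is none.

While $j$ elements remain, the expected number of passes is at most $p^j/(1-p^j)\le p^j/q$. The expected total number of passes is thus at most $p/q^2$. By symmetry, all elements of $O$ are acquired with the same probability, which is at least $1-p/(q^2b)$. The first bound follows from (1).

**Adaptive submodular problems.** At each step, acquire the available feature with the largest one-step gain, and pass if there is none. Consider the $b$ unacquired features with the largest gains, padded if necessary with fictitious features of gain zero that are missing at the same rate.

With probability $1-p^b$, at least one of these features is available. Given this event, a uniformly chosen available one is uniform among all $b$. The step therefore gains at least $(1-p^b)\Sigma_b(s)/b$ in expectation.

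By (5), the gain $g_t$ after $t$ steps satisfies

$$
\Gamma^*-g_{t+1}\le\Big(1-\frac{1-p^b}{b}\Big)(\Gamma^*-g_t).
$$

Iterating from $g_0=0$ gives $g_b\ge\big(1-e^{-(1-p^b)}\big)\Gamma^*$. ∎
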